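# How Many Services Can Specialize when Users Choose?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Su and Dean (2024), $k$ services run streaming gradient descent on the users who select them. A user selects the best service with probability $1-\zeta$ and a uniformly random one otherwise. Such competition is known to produce specialists, which serve a niche well and the whole population poorly. We ask how many specialists the dynamics can sustain. For smooth losses and a smooth $n$-dimensional population, the long-run average number is $O((k/\zeta)^{n/(n+1)})$ from almost every initialization, and this order is attained. Thus any fixed $\zeta>0$ turns all but a vanishing fraction of a large market into generalists. The bound needs no convexity, and it fails at general stationary points. We prove it by combining a volume estimate in parameter space with an isoperimetric inequality in user space.

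## 1 Introduction

A recommender or chatbot that learns from its own customers improves for the people who already like it. When several such services compete, each drifts toward a niche. Su and Dean (2024) model this process as Multi-learner Streaming Gradient Descent (MSGD) and show that it approaches the stationary points of the loss that users experience. In their experiments, adding services lowers the average accuracy on the whole population, even when a fraction $\zeta=0.1$ of users choose at random.

We ask whether this trend continues as the number $k$ of services grows. A simple count suggests that it should. An average service receives a share $(1-\zeta)/k$ of self-selected users and a share $\zeta/k$ of random ones, and this ratio does not depend on $k$. There are even stationary points at which all $k$ services are specialists, however large $k$ is.

We show that MSGD does not stay at such points. Serving a user increases the winner's lead for that user. As a result, states in which many users are nearly tied between two services are hard to reach. Dividing a smooth population into many small, strongly pulling niches creates many near ties. Most services are therefore left with almost no pull from self-selected users, and their random visitors decide what they learn.

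Our contributions are as follows. (1) We prove a bound on the mass of nearly tied users along MSGD that holds for every user distribution and is asymptotically independent of $k$. (2) We deduce that only $O((k/\zeta)^{n/(n+1)})$ services specialize. We also give a finite-time bound that needs only a constant number of users per service. (3) We show that the order is optimal: in one fixed market, every number of specialists from a constant up to this order can persist.

## 2 Related Work

Three lines of work bear on our question.

The first is *specialization under user choice* (Ginart et al., 2021; Dean et al., 2024; Su & Dean, 2024). Narang et al. (2026) replace uniform choice by inherent preferences and construct instances with $\zeta\ge1/2$ in which a learner has arbitrarily large population risk. They note that multiple equilibria make the limit hard to describe when $\zeta<1/2$. Proposition 5.4(c) describes most learners of a large market for every $\zeta>0$. The division into informed and random customers goes back to Varian (1980).

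The second concerns *the same objective under other names*. With squared distance as the loss, it is the distortion of a quantizer used over a symmetric noisy channel. High-rate analyses find codebooks with a singular point density, under structural assumptions on the codebook (Murthy & Rao, 2007; Murthy et al., 2011). Dumitrescu (2016) proves uniqueness of the local optimum for symmetric log-concave scalar sources. The objective also underlies leaky learning (Rumelhart & Zipser, 1985) and relaxed winner-takes-all training (Rupprecht et al., 2017), where Makansi et al. (2019) observe that surplus hypotheses gather at an equilibrium point. These works anticipate the collapse for optimized codebooks and in experiments. We prove it for the stochastic dynamics and general smooth losses. Section 6 shows that the dynamics can sustain polynomially more specialists than the optimum has.

The third is *the analysis of stochastic dynamics*. Our descent inequality is the one used by So et al. (2022) and Su and Dean (2024). Classical saddle-avoidance theorems (Pemantle, 1990; Lee et al., 2016) need smoothness that can fail when models coincide. Pollard (1982) shows that cluster boundaries contribute negative curvature to the $k$-means objective, which is a static counterpart of our Lemma 5.2. Volume arguments are familiar in learning in games (Cheung & Piliouras, 2019), and ours takes the form of an integral fluctuation inequality (Seifert, 2005). Our lower bound adapts a standard exchange argument from quantization theory (see Gruber, 2004).

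## 3 Problem Setting

**Notation.** Users $x\in\mathcal X\subseteq\mathbb R^n$ are drawn from $\mathcal P$. There are $k\ge2$ services with models $\Theta=(\theta_1,\dots,\theta_k)$, where $\theta_i\in\mathbb R^d$. The loss $\ell(x,\theta)$ is measurable, and $\nabla\ell$ is its gradient in $\theta$. Norms are Euclidean. We take $\zeta\in(0,1)$ and write $\bar\zeta=1-\zeta$.

### 3.1 Interaction Dynamics

Let $X_i(\Theta)$ be the set of users whose loss is smallest at service $i$, with ties going to the smallest index. At each time $t\ge0$ an independent user $x^t\sim\mathcal P$ arrives. With probability $\bar\zeta$ the user selects the $i$ with $x^t\in X_i(\Theta^t)$, and otherwise selects $i$ uniformly. Only the selected model changes:
$$\theta_i^{t+1}=\theta_i^t-\eta_t\nabla\ell(x^t,\theta_i^t).$$

**Assumption 1.** The models start in a closed convex set $\mathcal C\subseteq\mathbb R^d$ with nonempty interior. On $\mathcal C$, each $\ell(x,\cdot)$ is nonnegative, and its gradient is bounded by $L$ and $\beta$-Lipschitz. Gradient steps of size at most $1/(4\beta)$ map $\mathcal C$ into itself.

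For $\mathcal C=\mathbb R^d$ this is the loss assumption of Su and Dean without convexity.

Step sizes are deterministic, with $1/(4\beta)\ge\eta_0\ge\eta_1\ge\dots>0$. They are *decaying* if $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. An initialization is *$r_0$-spread* if the $\theta_i^0$ are independent and uniform on balls $B(c_i,r_0)\subseteq\mathcal C$, with arbitrary centers. Time averages are weighted by step size:
$$S_T=\sum_{t<T}\eta_t,\qquad \operatorname{Av}_T(y^t)=\frac1{S_T}\sum_{t<T}\eta_ty^t .$$

### 3.2 Measuring Specialization

The population risk is $R(\theta)=\mathbb E_{x\sim\mathcal P}\,\ell(x,\theta)$. Call service $i$ a *$\delta$-specialist* if $\|\nabla R(\theta_i)\|\ge\delta$, and define the *total specialization*
$$\Gamma(\Theta)=\sum_{i=1}^k\|\nabla R(\theta_i)\|.$$
There are at most $\Gamma/\delta$ such specialists. If $R$ is convex and $\mathcal C$ is bounded, the average excess population risk $\frac1k\sum_iR(\theta_i)-\min_{\mathcal C}R$ is at most $\operatorname{diam}(\mathcal C)\,\Gamma/k$.

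## 4 Properties of the Dynamics

The overall loss of Su and Dean is
$$f(\Theta)=\bar\zeta\,\mathbb E\min_i\ell(x,\theta_i)+\frac\zeta k\sum_iR(\theta_i).$$
The expected update at step size $\eta$ is $-\eta h(\Theta)$, where
$$h_i=\bar\zeta g_i+\frac\zeta k\nabla R(\theta_i),\qquad g_i=\int_{X_i(\Theta)}\nabla\ell(x,\theta_i)\,d\mathcal P. \tag{1}$$
We write $h^t=h(\Theta^t)$, and $\mathcal F_t$ for the history up to $\Theta^t$. Appendix B proves the following three properties.

**Property 1: Descent.** Under Assumption 1,
$$\mathbb E[f(\Theta^{t+1})\mid\mathcal F_t]\le f(\Theta^t)-\eta_t\|h^t\|^2+\tfrac12\beta L^2\eta_t^2. \tag{2}$$

Our running example is the *sphere market*. Here $z(x)$ is uniform on the unit sphere of $\mathbb R^{n+1}$, the loss is $\frac12\|\theta-z(x)\|^2$, and $\mathcal C$ is the unit ball. Then $\nabla R(\theta)=\theta$, so the generalist is the origin.

**Property 2: Stationarity allows full specialization.** In the sphere market with $n=1$, for every $k$ there is a stationary point of $f$ with $\|\theta_i\|\ge2\bar\zeta/\pi$ for all $i$.

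**Definition 4.1.** A set $\mathcal A\subseteq\mathcal C^k$ is a *trap* if, for every $\delta>0$, there are a nonempty open set of initializations and a number $\upsilon>0$ with the following property. From each of these initializations, whenever $\sum\eta_t^2\le\upsilon$, MSGD stays in $\mathcal A$ forever with probability at least $1-\delta$.

**Property 3: Singular populations allow full specialization.** There is a fixed atomless law of $z$ on the circle, with mean zero, for which the following holds. For every $k$ that is a power of two, there is a trap on which $\|\theta_i\|\ge\bar\zeta/2$ for all $i$.

A bound $\Gamma=o(k)$ must therefore use both more than stationarity and some regularity of the population.

## 5 Large-Market Analysis

**Assumption 2.** $\mathcal X$ is a disjoint union of finitely many bounded open convex sets, called pieces. $\mathcal P$ has a density $p$ that is Lipschitz on each piece.

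**Assumption 3.** There is $K\ge1$ such that, for all $\theta\in\mathcal C$ and on each piece, $\|\nabla_x\ell(\cdot,\theta)\|\le K$ and both $\nabla_x\ell(\cdot,\theta)$ and $\nabla\ell(\cdot,\theta)$ are $K$-Lipschitz.

The density may vanish. Finitely many labels are handled by giving each label its own piece. We do not assume that the models stay distinct.

Assumptions 1 and 3 hold for the $k$-means loss, ridge regression and ridge-regularized logistic regression. Indeed, for a $\mu$-strongly convex smooth loss, every ball about the origin of radius at least $\sup_x\|\nabla\ell(x,0)\|/\mu$ is invariant. The sphere market satisfies all three assumptions when $x$ is the vector of spherical coordinates.

Below, $C$ denotes constants that depend only on $n,d,L,\beta,K,\mathcal X,p$. They never depend on $k$, $\zeta$, $T$ or the step sizes.

**Theorem 5.1.** *Let Assumptions 1–3 hold.*

*(a) For decaying step sizes and Lebesgue-almost every $\Theta^0\in\mathcal C^k$, almost surely*
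$$\limsup_{T\to\infty}\operatorname{Av}_T\Gamma(\Theta^t)\le C\,(k/\zeta)^{n/(n+1)}.$$
*In particular, whenever the iterates converge, their limit obeys this bound.*

*(b) Take a constant step size $\eta$ and an $r_0$-spread initialization with $R(\theta_i^0)\le R_0$ for all $i$. Then, with $C$ depending also on $r_0$ and $R_0$,*
$$\frac1{kT}\sum_{t<T}\sum_{i=1}^k\mathbb E\|\nabla R(\theta_i^t)\|^2\le\frac C\zeta\left(k^{-1/(n+1)}+\eta^{1/(n+2)}+\frac k{\eta T}\right).$$

The exponents involve the dimension of the users and not that of the models. In (b), once $k$ is large, a given accuracy is reached with $\eta$ and $T/k$ independent of $k$.

The proof, in Appendix C.1, rests on the two lemmas below.

### 5.1 Few Users Are Contested

Given $\Theta$, define
$$m_i(x)=\min_{j\ne i}\ell(x,\theta_j)-\ell(x,\theta_i),\qquad \gamma_i(x)=\|\nabla\ell(x,\theta_i)\|.$$
The *loyal* users of service $i$ at scale $\eta$ are
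$$Y_i(\Theta,\eta)=\{x\in X_i(\Theta): m_i(x)\ge\tfrac\eta2\gamma_i(x)^2\}.$$
The remaining users, $Z=\mathcal X\setminus\bigcup_iY_i$, are *contested*. Their mass $q(\Theta,\eta)=\mathcal P(Z)$ is nondecreasing in $\eta$. Put
$$b(\Theta,\eta)=\bar\zeta\,q(\Theta,\eta)/\eta,\qquad b^t=b(\Theta^t,\eta_t).$$

**Lemma 5.2.** *Let Assumption 1 hold, with $\mathcal P$ arbitrary. For an $r_0$-spread initialization,*
$$\log\mathbb E\exp\Big(\sum_{t<T}\eta_tb^t\Big)\le1+2d\beta S_T+kd\log\Big(ed\Big(1+\frac{LS_T}{kr_0}\Big)\Big). \tag{3}$$
*If $S_T\to\infty$, then for almost every $\Theta^0$ we have $\limsup_T\operatorname{Av}_T(b^t)\le2d\beta$ almost surely.*

The idea is to read a step backwards. A user who has just chosen a service on merit is loyal to it after the update. Hence a contested user at $\Theta'$ cannot have led to $\Theta'$ by such a choice. One step therefore maps Lebesgue measure to a measure of density at most $e^{2d\beta\eta}(1-\bar\zeta q)$. Since the reachable volume grows only polynomially in $S_T$, these factors cannot remain well below one. See Appendix C.2.

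### 5.2 Most Services Feel a Weak Pull

Split the pull of self-selected users into loyal and contested parts:
$$\bar\zeta\|g_i\|\le G_i+G_i',\qquad G_i=\bar\zeta\int_{Y_i}\gamma_i\,d\mathcal P,\qquad G_i'=\bar\zeta\int_{X_i\setminus Y_i}\gamma_i\,d\mathcal P .$$

**Lemma 5.3.** *Under Assumptions 1–3, for every $\Theta\in\mathcal C^k$ and $\eta>0$,*
$$\sum_iG_i'\le L\eta b,\qquad \sum_iG_i^{\,n/(n+1)}\le C_0(K+b),$$
*where $C_0$ depends only on $n,L,\mathcal X,p$.*

If all $k$ pulls had order $1/k$, the second sum would grow like $k^{1/(n+1)}$. The two lemmas together exclude this. To prove Lemma 5.3 we show that each change of winner along a line creates contested users, and then combine the coordinate directions. See Appendix C.3.

### 5.3 Extensions

**Proposition 5.4.** *For decaying step sizes, each of the following holds almost surely from almost every initialization.*

*(a) (Continuous densities.) Let $p$ be continuous on $\mathbb R^n$ with support in an open ball $\mathcal X$, and let Assumptions 1 and 3 hold. For each $\zeta$ and $\delta>0$, and all sufficiently large $k$, we have $\limsup_T\operatorname{Av}_T\Gamma(\Theta^t)\le\delta k$.*

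*(b) (Unregularized logistic loss.) Let $\ell(x,\theta)=\log(1+e^{-\theta^\top x})$ on $\mathcal C=\mathbb R^n$, where $x$ is the feature vector times its $\pm1$ label. Suppose Assumption 2 holds and $\mathcal P(\theta^\top x<0)>0$ for all $\theta\ne0$. Then*
$$\limsup_T\operatorname{Av}_T\Gamma(\Theta^t)\le C\zeta^{-1}k^{1-1/(3n+3)}.$$

*(c) (Inherent preferences.) As in Narang et al. (2026), replace the uniform choice by a fixed measurable choice $\pi(x)$. Let $\alpha_i=\mathcal P(\pi=i)>0$, and let $R_i$ be the risk conditional on $\pi=i$. Under Assumptions 1–3,*
$$\limsup_T\operatorname{Av}_T\sum_i\alpha_i\|\nabla R_i(\theta_i^t)\|\le C\zeta^{-n/(n+1)}(\max_i\alpha_i)^{1/(n+1)}.$$

By (c), in a fragmented market a typical service fits only its captive users, even if most users choose on merit.

## 6 Tightness

**Theorem 6.1.** *For the sphere market there are $N_0,c_0>0$, depending only on $n$, such that the following holds for every integer $N$ with*
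$$N_0\le N\le\min\{k,\;c_0(\bar\zeta k/\zeta)^{n/(n+1)}\}.$$
*There is a trap on which $\|\theta_i\|\ge1/2$ for all $i\le N$. With decaying step sizes, almost every run that stays in this trap has $\theta_i^t\to0$ for all $i>N$.*

The proof is in Appendix C.5. For $\zeta\le1/2$ and large $k$, the largest sustainable number of specialists in this market thus has order
$$\min\{k,\;(k/\zeta)^{n/(n+1)}\}.$$
All services can specialize when $\zeta$ is below a small multiple of $k^{-1/n}$. Only a vanishing fraction can when $\zeta k^{1/n}\to\infty$.

The social optimum has fewer specialists. Fix $\zeta$, place about $k^{n/(n+2)}$ models on a net of the sphere, and put the rest at the origin. This gives $f\le\zeta/2+O(k^{-2/(n+2)})$. Since $f\ge\zeta/2+\frac{\zeta}{2k}\sum_i\|\theta_i\|^2$, a global minimizer has only $O(k^{n/(n+2)})$ models of norm at least $1/2$.

## 7 Discussion

For smooth populations and any fixed $\zeta>0$, the loss of population accuracy caused by competition is a feature of small and moderate markets. In a large market the number of specialists may keep growing, but their fraction vanishes. By Theorem 6.1, "large" can mean $k$ of order $\zeta^{-n}$, so this is consistent with experiments on a few services.

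Three questions remain. We control time averages and limits, but not every late iterate of a run that fails to converge. Unregularized least squares on an unbounded parameter set is not covered. Finally, the exponent is optimal over our class of markets, and particular losses may admit a smaller one.

## A Background Results

**Robbins–Siegmund (1971).** Let $V_t,A_t\ge0$ be adapted, and let $\epsilon_t\ge0$ be summable constants. If $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-A_t+\epsilon_t$, then almost surely $V_t$ converges and $\sum A_t<\infty$.

**Gagliardo (1958).** Let $n\ge2$, and let $\hat x_j$ be $x$ with coordinate $j$ deleted. For measurable $W_j\ge0$ on $\mathbb R^{n-1}$,
$$\int_{\mathbb R^n}\prod_{j=1}^nW_j(\hat x_j)^{1/(n-1)}dx\le\prod_{j=1}^n\Big(\int W_j\Big)^{1/(n-1)}.$$
For measurable $\psi\ge0$, take $W_j=\operatorname{ess\,sup}_{x_j}\psi$ and apply AM–GM to get
$$\|\psi\|_{L^{n/(n-1)}}\le\frac1n\sum_{j=1}^n\int\operatorname*{ess\,sup}_{x_j}\psi\;d\hat x_j. \tag{4}$$
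For $n=1$, both sides are read as $\|\psi\|_{L^\infty}$.

We also use an elementary fact. If $G,G'\ge0$ and $0\le y\le\min\{\sigma,G+G'\}$, then
$$y\le G'+\min\{\sigma,G\}\le G'+\sigma^{1/(n+1)}G^{n/(n+1)}. \tag{5}$$

## B Proofs of the Properties

**Property 1.** Freeze the partition at $\Theta$ and set
$$F(\Theta';\Theta)=\bar\zeta\sum_i\int_{X_i(\Theta)}\ell(x,\theta_i')\,d\mathcal P+\frac\zeta k\sum_iR(\theta_i').$$
This function of $\Theta'$ is $\beta$-smooth and dominates $f$. At $\Theta'=\Theta$ it equals $f(\Theta)$ and has gradient $h(\Theta)$. The update has conditional mean $-\eta_th^t$ and norm at most $L\eta_t$, which gives (2).

**Properties 2 and 3.** Let $z=(\cos x,\sin x)$ have mean zero. Suppose its law is carried by $k$ arcs of mass $1/k$, with midpoints $v_i$ and conditional means $\lambda v_i$ for a common $\lambda>0$. Suppose also that almost every user is strictly nearest to the midpoint of their own arc. Put $\theta_i=\bar\zeta\lambda v_i$. The models have equal norms, so service $i$ wins arc $i$, and $\nabla_{\theta_i}f=h_i=(\theta_i-\bar\zeta\lambda v_i)/k=0$.

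For the uniform law, take $k$ equal arcs. Then $\lambda=\frac k\pi\sin\frac\pi k\ge\frac2\pi$, which proves Property 2.

For Property 3, draw $x$ from the middle-thirds Cantor measure on $[1,2]$ and add $\pi$ with probability $1/2$. For $k=2^{m+1}$, use the level-$m$ intervals, so that $\lambda\ge\cos\frac12$. Each user is within angle $3^{-m}/2$ of their own midpoint and at least three times as far from every other. The partition is therefore locally constant in $\Theta$. Near our stationary point, $f$ is then a strongly convex quadratic. By Lemma D.2, a small closed ball around it is a trap. ∎

## C Omitted Proofs

### C.1 Proof of Theorem 5.1

**(a)** By (1), the number $\frac\zeta k\|\nabla R(\theta_i)\|$ is at most $G_i+G_i'+\|h_i\|$. It is also at most $\zeta L/k$. Apply (5), sum over $i$, and use Lemma 5.3:
$$\frac\zeta k\Gamma(\Theta^t)\le\sqrt k\,\|h^t\|+L\eta_tb^t+C_0\Big(\frac{\zeta L}k\Big)^{1/(n+1)}(K+b^t). \tag{6}$$
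By (2) and Robbins–Siegmund, $\sum\eta_t\|h^t\|^2<\infty$ almost surely. Hence $\operatorname{Av}_T\|h^t\|\to0$. Lemma 5.2 gives $\limsup\operatorname{Av}_T(b^t)\le2d\beta$. Since $\eta_t\to0$, it also gives $\operatorname{Av}_T(\eta_tb^t)\to0$. Averaging (6) proves the bound with $C=C_0L^{1/(n+1)}(K+2d\beta)$. The claim about limits follows from the continuity of $\Gamma$.

**(b)** The left side is at most $L^2$, so we may assume $\eta T\ge k$. Jensen's inequality and (3) give the first bound below, and summing (2) gives the second:
$$\mathbb E\operatorname{Av}_T(b^t)\le C,\qquad \mathbb E\operatorname{Av}_T\|h^t\|^2\le C\Big(\frac1{\eta T}+\eta\Big). \tag{7}$$

Put $y_i=\bar\zeta\|g_i\|$ and $\sigma=L/k+\eta^{(n+1)/(n+2)}$. If $y_i>2\sigma$, then (1) gives $\|h_i\|\ge y_i/2$, so $y_i\le2\|h_i\|^2/\sigma$. If $y_i\le2\sigma$, we apply (5). Together with Lemma 5.3, this yields
$$\sum_iy_i\le\frac{2\|h\|^2}\sigma+L\eta b+C_0(2\sigma)^{1/(n+1)}(K+b).$$
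By (7),
$$\mathbb E\operatorname{Av}_T\sum_iy_i^t\le C\Big(k^{-1/(n+1)}+\eta^{1/(n+2)}+\frac k{\eta T}\Big). \tag{8}$$

Now let $V_t=\sum_iR(\theta_i^t)$. Smoothness of $R$ and (1) give
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-\frac{\eta\zeta}k\sum_i\|\nabla R(\theta_i^t)\|^2+\eta L\sum_iy_i^t+\tfrac12\beta L^2\eta^2 .$$
Take expectations, sum over $t<T$, and divide by $\zeta\eta T$. The claim follows from $V_T\ge0$, $V_0\le kR_0$ and (8). ∎

### C.2 Proof of Lemma 5.2

**Step 1: one gradient step.** Fix $x$ and $\eta\le1/(4\beta)$, and let $\phi(\theta)=\theta-\eta\nabla\ell(x,\theta)$. Then $\|\phi(\theta)-\phi(\theta')\|\ge(1-\eta\beta)\|\theta-\theta'\|$. So $\phi$ is injective, and its inverse has Lipschitz constant at most $e^{2\beta\eta}$. Let $\Phi_{x,i}$ apply $\phi$ to block $i$ of $\Theta$. For every measurable $H\ge0$,
$$\int_{\mathcal C^k}H(\Phi_{x,i}\Theta)\,d\Theta\le e^{2d\beta\eta}\int_{\mathcal C^k}H. \tag{9}$$
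Smoothness also gives
$$\ell(x,\theta)-\ell(x,\phi(\theta))\ge\tfrac78\eta\|\nabla\ell(x,\theta)\|^2,\qquad \|\nabla\ell(x,\phi(\theta))\|\le\tfrac54\|\nabla\ell(x,\theta)\|.$$
Since $\frac78\cdot\frac{16}{25}\ge\frac12$ and the other models do not move,
$$x\in X_i(\Theta)\ \Longrightarrow\ x\in Y_i(\Phi_{x,i}\Theta,\eta). \tag{10}$$

**Step 2: one step of MSGD.** The transition operator is
$$\mathsf T_\eta H(\Theta)=\mathbb E_x\sum_i\Big(\bar\zeta\,\mathbf 1\{x\in X_i(\Theta)\}+\frac\zeta k\Big)H(\Phi_{x,i}\Theta).$$
Bound each indicator by (10). Each term then depends on $\Theta$ only through $\Phi_{x,i}\Theta$, so (9) and Tonelli's theorem give
$$\int\mathsf T_\eta H\le e^{2d\beta\eta}\int\Big(\bar\zeta\sum_i\mathcal P(Y_i(\Theta,\eta))+\zeta\Big)H(\Theta)\,d\Theta=e^{2d\beta\eta}\int(1-\bar\zeta q(\cdot,\eta))H .$$
Because $(1-u)e^u\le1$, it follows that
$$\int\mathsf T_\eta\big(e^{\bar\zeta q(\cdot,\eta)}H\big)\le e^{2d\beta\eta}\int H.$$
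Put $Q_T=\bar\zeta\sum_{t<T}q(\Theta^{t+1},\eta_t)$. Iterating with the Markov property gives
$$\int_{\mathcal C^k}\mathbb E\big[e^{Q_T}H(\Theta^T)\mid\Theta^0\big]\,d\Theta^0\le e^{2d\beta S_T}\int_{\mathcal C^k}H. \tag{11}$$

**Step 3: the reachable volume.** Take $\lambda=r_0+LS_T/k$ and $H(\Theta)=\exp(-\sum_i\|\theta_i-c_i\|/\lambda)$. Only one model moves in each round. From an $r_0$-spread start we therefore have $\sum_i\|\theta_i^T-c_i\|\le k\lambda$, and so $H(\Theta^T)\ge e^{-k}$.

Let $\omega$ be the volume of the unit ball in $\mathbb R^d$. Then $\int H\le(d!\,\omega\lambda^d)^k$, and the initial density is at most $(\omega r_0^d)^{-k}$. Thus (11) gives
$$\mathbb Ee^{Q_T}\le e^{2d\beta S_T}(ed\lambda/r_0)^{kd}.$$
The step sizes are nonincreasing, so $q(\Theta^t,\eta_t)\le q(\Theta^t,\eta_{t-1})$ for $t\ge1$. Hence $\sum_{t<T}\eta_tb^t\le1+Q_T$, which proves (3).

**Step 4: the almost sure bound.** Let $T_m$ be the first time with $S_{T_m}\ge m$. By Markov's inequality and Borel–Cantelli, almost surely $\sum_{t<T_m}\eta_tb^t$ eventually exceeds the right side of (3) by at most $2\log m$. It is therefore at most $2d\beta m+o(m)$. The sum is nondecreasing in $T$, so $\limsup\operatorname{Av}_T(b^t)\le2d\beta$.

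By Fubini's theorem, this holds almost surely from almost every point of $\prod_iB(c_i,r_0)$. Countably many such products cover the interior of $\mathcal C^k$, and its boundary is null. ∎

### C.3 Proof of Lemma 5.3

The first claim holds because $\gamma_i\le L$ and the sets $X_i\setminus Y_i$ partition $Z$.

For the second, put $\psi_i=p\gamma_i\mathbf 1_{Y_i}$, extended by zero outside $\mathcal X$. A line parallel to a coordinate axis meets each piece in an open segment or not at all. Apply Lemma D.1 to each segment, sum over the pieces, and integrate over the lines. By (4),
$$\sum_i\|\psi_i\|_{L^{n/(n-1)}}\le C_1K+q/\eta,$$
where $C_1$ depends only on $n,L,\mathcal X,p$. Hölder's inequality gives $G_i\le\bar\zeta\|\psi_i\|_{L^{n/(n-1)}}\operatorname{Vol}(Y_i)^{1/n}$. The $Y_i$ are disjoint, so Hölder's inequality for sums gives
$$\sum_iG_i^{\,n/(n+1)}\le(C_1K+b)^{n/(n+1)}\operatorname{Vol}(\mathcal X)^{1/(n+1)}\le C_0(K+b).\qquad∎$$

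### C.4 Proof of Proposition 5.4

**(a)** The Lipschitz functions $\inf_y\{p(y)+m\|x-y\|\}$ increase to $p(x)$ as $m\to\infty$. Choose one of them, $\tilde p$, with $L\int(p-\tilde p)\le\zeta\delta/2$. The proof of Lemma 5.3 does not use $\int p=1$, so it applies to $\tilde p$, whose contested mass is at most $q$. Move the contribution of $p-\tilde p$ from $G_i$ to $G_i'$. Then (6) holds with the constant of $\tilde p$ and an extra term $\zeta\delta/2$. Average as before and take $k$ large.

**(b)** Assumption 1 holds because $\mathcal X$ is bounded. By compactness of the unit sphere, $R(\theta)\ge\mathbb E(-\theta^\top x)_+\ge c\|\theta\|$ for some $c>0$. The function $F(\cdot\,;\Theta)$ is convex and equals $\log2$ at the origin. Therefore
$$\frac{c\zeta}k\sum_i\|\theta_i\|\le f(\Theta)\le\log2+\|h\|\sum_i\|\theta_i\|.$$
Fix $M\ge1$ and let $\mathcal I=\{i:\|\theta_i\|\le M\}$. Whenever $\|h\|\le c\zeta/(2k)$, at most $Ck/(\zeta M)$ services lie outside $\mathcal I$. The times at which this condition fails have vanishing weight in $\operatorname{Av}_T$.

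Take an open segment in a piece, with unit direction $v$. Let $I'$ be the interior of the convex hull of its points at which some service in $\mathcal I$ has minimal loss. The function $\max_j\theta_j^\top x$ is convex, so the slopes $\theta_j^\top v$ of the best services are nondecreasing along the segment. Hence every service with minimal loss somewhere on $I'$ has $|\theta_j^\top v|\le M$. Lemma D.1 thus applies on $I'$ with $K=CM^2$.

For $i\in\mathcal I$, the function $\psi_i$ vanishes almost everywhere on the rest of the segment. So Lemma 5.3 and (6) hold with $K=CM^2$ when the sums are restricted to $\mathcal I$. Each remaining service contributes at most $L$ to $\Gamma$. Consequently,
$$\limsup_T\operatorname{Av}_T\Gamma(\Theta^t)\le\frac{Ck}\zeta\big(M^{-1}+M^2k^{-1/(n+1)}\big).$$
Take $M=k^{1/(3n+3)}$.

**(c)** Replace $\frac1kR(\theta_i)$ by $\alpha_iR_i(\theta_i)$ in $f$, $F$ and $h$. The proof of (2) is unchanged. In $\mathsf T_\eta$, the weights $1/k$ become $\mathbf 1\{\pi(x)=i\}$. They still sum to one and do not depend on $\Theta$, so Lemma 5.2 holds. Now repeat the proof of Theorem 5.1(a), applying (5) to $y=\zeta\alpha_i\|\nabla R_i(\theta_i)\|$ with $\sigma=\zeta L\max_i\alpha_i$. ∎

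### C.5 Proof of Theorem 6.1

Choose $c_1,c_2>0$ such that $c_1r^n\le\Pr(\|z-z_0\|\le r)\le c_2r^n$ for all unit vectors $z_0$ and $0<r\le2$. The upper bound then holds for all $r>0$. Put
$$\kappa=\frac\zeta{\bar\zeta k},\qquad w=\tfrac12(c_2N)^{-1/n},\qquad c_3=\frac{c_1}{3^{n+1}}.$$
Choose $c_0$ so that the hypothesis on $N$ implies $\kappa\le c_3w^{n+1}/100$. Take $N_0\ge2$ large enough that $w\le1/2$.

The covering radius $\rho=\max_{\|z\|=1}\min_{i\le N}\|z-\theta_i\|$ of any $N$ models satisfies $1\le Nc_2(2\rho)^n$, so $\rho\ge w$. Consider any minimizer of
$$E(\theta_1,\dots,\theta_N)=\mathbb E\min_{i\le N}\|z-\theta_i\|^2+\kappa\sum_{i\le N}\|\theta_i\|^2$$
subject to $1-w\le\|\theta_i\|\le1$. Let $a_i$ be the mass of the cell of users won by model $i$.

**Step 1: every cell is heavy.** Each $z$ in cell $i$ has a model other than $i$ within distance $4\rho$. This is clear if $\rho\ge1/2$. Otherwise, pick a unit vector $z'$ with $\|z'-z\|=3\rho$. Then $\|z'-\theta_i\|\ge2\rho$, so some other model lies within $\rho$ of $z'$.

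Now move $\theta_i$ to a unit vector $z_0$ that attains the covering radius. Users within $\rho/3$ of $z_0$ gain at least $\rho^2/3$ in squared distance. Only users of cell $i$ can lose, and each loses at most $16\rho^2$. The penalty grows by at most $2\kappa w$. By minimality,
$$c_3\rho^{n+2}\le16\rho^2a_i+2\kappa w.$$
Since $2\kappa w\le c_3\rho^{n+2}/2$, we get $a_i\ge c_3\rho^n/32$. Summing over $i$ gives $\rho^n\le32/(c_3N)$, so $\rho=O(w)$. For $N_0$ large, we therefore have $\rho<1/2$ and $(\rho+w)^2\le w$.

**Step 2: the inner constraint is slack.** Suppose $\theta_i=(1-w)v$ with $\|v\|=1$. Each $z$ in cell $i$ has $\|z-v\|\le\rho+w$, so
$$\langle z-\theta_i,v\rangle=w-\tfrac12\|z-v\|^2\ge w/2.$$
Freezing the cells shows that moving $\theta_i$ by $sv$, with $s>0$, changes $E$ by at most $2s(\kappa-a_iw/2)+(1+\kappa)s^2$. But $a_iw/2\ge c_3w^{n+1}/64>\kappa$. A small $s$ thus lowers $E$, a contradiction.

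**Step 3: the trap.** Define
$$\mathcal A=\{\Theta\in\mathcal C^k:\ \|\theta_i\|\ge1-w\ (i\le N),\ \ \rho(\theta_1,\dots,\theta_N)\le\tfrac12,\ \ \|\theta_i\|\le\tfrac14\ (i>N)\},$$
and define $\mathcal A^\circ$ by making these three inequalities strict. On $\mathcal A$, a service $i>N$ is at distance at least $3/4$ from every user and wins no one. Hence
$$2f/\bar\zeta=E+\kappa\sum_{i>N}\|\theta_i\|^2+\kappa k\quad\text{on }\mathcal A.$$
By Steps 1 and 2, the minimizers of $f$ on $\mathcal A$ are the constrained minimizers of $E$ padded with zeros, and they lie in $\mathcal A^\circ$. Lemma D.2 shows that $\mathcal A$ is a trap.

**Step 4: the other services.** For $i>N$, let $\tilde\theta^t$ start at $\theta_i^0$ and be updated only when a user selects $i$ at random. It equals $\theta_i^t$ on runs that stay in $\mathcal A$. Since $\mathbb Ez=0$,
$$\mathbb E[\|\tilde\theta^{t+1}\|^2\mid\mathcal F_t]\le(1-\zeta\eta_t/k)\|\tilde\theta^t\|^2+\eta_t^2 .$$
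Robbins–Siegmund and $\sum\eta_t=\infty$ give $\tilde\theta^t\to0$ almost surely. ∎

## D Supporting Lemmas

**Lemma D.1.** *Let Assumptions 1 and 2 hold, and fix $\Theta$ and $\eta$. Let $I$ be an open segment in one piece, parametrized by arc length $s$, on which all the losses $\ell_j(s)=\ell(x(s),\theta_j)$ are continuous. Let $K\ge1$. Suppose that every $j$ attaining the minimal loss somewhere on $I$ has $|\ell_j'|\le K$, with $\ell_j'$ and $\gamma_j$ both $K$-Lipschitz on $I$. Then $\psi_i=p\gamma_i\mathbf 1_{Y_i}$ satisfies*
$$\sum_i\sup_I\psi_i\le C_2K+\frac1\eta\int_{I\cap Z}p\,ds,$$
*where $C_2$ depends only on $L,\mathcal X,p$.*

*Proof.* Let $\Lambda$ bound both $p$ and its Lipschitz constant. For each $i$ with $\sup_I\psi_i>0$, pick any $s_i$ with $\psi_i(s_i)>0$. Write $p_i=p(s_i)$ and $\bar\gamma_i=\gamma_i(s_i)$. It suffices to bound $\sum_ip_i\bar\gamma_i$.

Loyalty gives $m_i(s_i)\ge\eta\bar\gamma_i^2/2>0$. Let $I_i$ be the component of $\{m_i>0\}\cap I$ containing $s_i$, and let $l_i$ be its left endpoint. The $I_i$ are disjoint open intervals.

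At most one $l_i$ is the left end of $I$, and that index contributes at most $\Lambda L$. An index with $\bar\gamma_i\le2K|I_i|$ or $p_i\le2\Lambda|I_i|$ contributes at most $2\Lambda(K+L)|I_i|$. Such indices contribute at most $2\Lambda(K+L)|I|$ in total. For every remaining index,
$$l_i\in I,\qquad m_i(l_i)=0,\qquad \gamma_i\ge\bar\gamma_i/2\ \text{ and }\ p\ge p_i/2\ \text{ on }I_i .$$

The function $u=\min_j\ell_j$ is $K$-Lipschitz, and $u-Ks^2/2$ is concave. So the jumps $J(s)=u'(s-)-u'(s+)$ are nonnegative and sum to at most $K(2+|I|)$.

For a remaining index $i$, some $j\ne i$ has $\ell_j(l_i)=\ell_i(l_i)=u(l_i)$. Both functions touch $u$ from above at $l_i$, so both derivatives lie in $[u'(l_i+),u'(l_i-)]$. Hence, for $s\in I_i$,
$$m_i(s)\le\ell_j(s)-\ell_i(s)\le D_i(s-l_i),\qquad D_i:=J(l_i)+K|I_i|>0 .$$
The $l_i$ are distinct, so $\sum_iD_i\le2K(1+|I|)$.

Taking $s=s_i$ shows that $s_i-l_i\ge\eta\bar\gamma_i^2/(2D_i)$. The interval $(l_i,\,l_i+\eta\bar\gamma_i^2/(8D_i))$ therefore lies in $I_i$. On it, $0<m_i<\eta\bar\gamma_i^2/8\le\eta\gamma_i^2/2$, so all its users are contested. By AM–GM,
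$$p_i\bar\gamma_i\le\frac{p_i\bar\gamma_i^2}{16D_i}+4p_iD_i\le\frac1\eta\int_{I_i\cap Z}p\,ds+4\Lambda D_i .$$
Summing over the remaining indices completes the proof. ∎

**Lemma D.2.** *Under Assumption 1, let $\mathcal A^\circ\subseteq\mathcal A\subseteq\mathcal C^k$, with $\mathcal A$ nonempty and compact and $\mathcal A^\circ$ open relative to $\mathcal C^k$. If every minimizer of $f$ on $\mathcal A$ lies in $\mathcal A^\circ$, then $\mathcal A$ is a trap.*

*Proof.* Let $f_0=\min_{\mathcal A}f$. By compactness, there is $\nu>0$ with $f\ge f_0+2\nu$ on $\mathcal A\setminus\mathcal A^\circ$. Start in $\{\Theta\in\mathcal A^\circ:f<f_0+\delta\nu/2\}$, which has nonempty interior. Let $\tau$ be the exit time from $\mathcal A^\circ$. Choose $\upsilon$ with $L^2\sqrt\upsilon\le\nu$ and $\beta L^2\upsilon\le\delta\nu$.

If $\tau<\infty$, the segment from $\Theta^{\tau-1}$ to $\Theta^\tau$ meets $\mathcal A\setminus\mathcal A^\circ$. Its length is at most $L\sqrt\upsilon$, and $f$ is $L$-Lipschitz, so $f(\Theta^\tau)\ge f_0+\nu$. Before time $\tau$ we have $f\ge f_0$. Stopping (2) at $\tau$ gives
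$$\nu\Pr(\tau\le t)\le\mathbb Ef(\Theta^{t\wedge\tau})-f_0\le\tfrac12\delta\nu+\tfrac12\beta L^2\upsilon\le\delta\nu .$$
Letting $t\to\infty$ shows that $\Pr(\tau<\infty)\le\delta$. ∎
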